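# The Exact Matrix Class for Global Convergence of a Smoothing Newton Method on Solvable Weighted Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing Newton method of Jiang and Huang has bounded iterates on every solvable monotone weighted complementarity problem. For affine problems $t=Ns+q$, we determine all matrices $N$ for which the method is well defined and has bounded iterates on every solvable problem, over all $q$ and all weights $w\ge0$. They are the $P_0$-matrices satisfying one condition on sign patterns. This class strictly contains the sufficient matrices and the class $P_0\cap R_0$. For every other $P_0$-matrix and every value of the neighborhood parameter, there is a solvable problem on which all runs diverge at least as fast as a multiple of $\nu_k^{-1/2}$, where $\nu_k$ is the smoothing parameter. This exponent is sharp. We also prove that a $P_0$-matrix makes every strictly feasible weighted problem solvable if and only if it belongs to Eaves's class $L$.

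## 1. Introduction

Given $N\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a weight vector $w\in\mathbb R^n_+$, the weighted linear complementarity problem (WLCP) asks for a pair $(s,t)$ with

$$
s\ge0,\qquad t=Ns+q\ge0,\qquad s_it_i=w_i\quad(i=1,\dots,n). \tag{1}
$$

Potra [1] introduced such problems, with the Fisher market equilibrium as an application. For $w=0$, problem (1) is the linear complementarity problem [2]. For equal positive weights, it describes the central path [3].

Recall that $N$ is a $P_0$-matrix if its principal minors are nonnegative. Equivalently, $N+Z$ is nonsingular for every positive diagonal matrix $Z$ [2]. We call a vector $v\ne0$ a *ray* of $N$ if

$$
v\ge0,\qquad Nv\ge0,\qquad v^\top Nv=0.
$$

Matrices without rays form the class $R_0$. The matrix $N$ is *row sufficient* if $u_i(N^\top u)_i\le0$ for all $i$ implies that all these products vanish. It is *sufficient* if both $N$ and $N^\top$ are row sufficient. Row sufficient matrices are $P_0$ [4], and the sufficient matrices are exactly the $P_*$-matrices [5]. Potra [6] extended the theory of the WLCP to sufficient data. Chi, Gowda and Tao [7] proved existence results under an $R_0$ condition and a degree condition. The recent complexity bounds in [8, 9] also concern sufficient matrices.

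For $P_0$ data, smoothing Newton methods are usually analyzed under the assumption that the solution set is nonempty and bounded [10, 11]. That assumption holds automatically for $P_0\cap R_0$. Several authors have replaced it by the following one.

**Assumption 1.** The problem has a solution.

Zhao and Li [12] showed that Assumption 1 bounds a regularized smoothing trajectory for $P_*$ problems. Algorithms for monotone and sufficient problems followed in [13–15]. Some of these papers also give sufficient conditions for individual $P_0$ problems with unbounded solution sets. Jiang and Huang [16] treated monotone weighted problems under Assumption 1, using a symmetric perturbed smoothing function and a mixed line search.

The Newton matrices in [16] remain nonsingular for all $P_0$ data, so monotonicity is needed only to bound the iterates. It is therefore natural to ask: *for which matrices does Assumption 1 alone make this method converge?* To state the answer, put

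$$
\operatorname{Pos}(x):=\{i:\ x_i>0\ \text{and}\ (Nx)_i>0\}.
$$

**Definition 1.** The class $\mathcal B$ consists of the $P_0$-matrices $N$ for which there are no ray $v$ and no $x\in\mathbb R^n$ with

$$
\operatorname{Pos}(x)=\operatorname{supp}(v+Nv). \tag{2}
$$

Theorem 1 shows that $\mathcal B$ is exactly the class in question. Inside $\mathcal B$, every run on every solvable problem is bounded, and its accumulation points are solutions. For a $P_0$-matrix outside $\mathcal B$, each choice of the parameters fails on some solvable weighted problem, from every admissible starting point.

If "$=$" in (2) is replaced by "$\supseteq$", one obtains $P_0\cap L$, where $L$ is the class that Eaves [17] introduced for Lemke's method. Theorem 2 shows that, among $P_0$-matrices, this smaller class is exactly the one on which a natural feasibility condition can replace Assumption 1. Altogether,

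$$
\text{sufficient}\ \subsetneq\ \text{row sufficient}\ \subsetneq\ P_0\cap L\ \subsetneq\ \mathcal B\ \subsetneq\ P_0 ,
$$

and $P_0\cap R_0\subset P_0\cap L$. To our knowledge, the sufficient matrices and $P_0\cap R_0$ are the largest classes on which Assumption 1 was previously known to suffice for a smoothing Newton method. We know of no earlier converse.

Some of our tools are classical. The passage from an unbounded sequence to a ray is standard in the theory of $L$ [2, 17]. The sign argument in Lemma 3(b) follows Aganagić and Cottle [18], who characterized in [19] the $P_0$-matrices for which feasibility implies solvability when $w=0$. Lemma 4 is an elementary form of Hoffman's bound [20]. The main new step is the construction of divergent instances. It uses the weights to control all but the degenerate coordinates.

Section 2 describes the method. Section 3 contains the characterizations. Examples and conclusions follow in Sections 4 and 5.

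We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Distances are measured in the maximum norm. For $z=(s,t)\in\mathbb R^{2n}$, the *$i$th pair* is $z_i:=(s_i,t_i)$. A pair $(a,b)$ is *regular* if $ab<0$ or $a=b=0$. Finally,

$$
\mathcal L:=\{(x,Nx):x\in\mathbb R^n\},\qquad \mathcal F:=\{(s,Ns+q):s\in\mathbb R^n\}.
$$

## 2. A Smoothing Newton Method

For $\omega,\nu\ge0$, the smoothing function of [16] is

$$
\phi_\omega(\nu,a,b):=(1+\nu)(a+b)-\sqrt{(1-\nu)^2(a-b)^2+4\omega+4\nu}.
$$

We have $\phi_\omega(0,a,b)=0$ if and only if $a,b\ge0$ and $ab=\omega$. For $a+b>0$,

$$
\phi_\omega(\nu,a,b)=\frac{4\left[(1+\nu^2)ab+\nu(a^2+b^2)-\omega-\nu\right]}{(1+\nu)(a+b)+\sqrt{(1-\nu)^2(a-b)^2+4\omega+4\nu}}. \tag{3}
$$

For $\nu>0$, the partial derivatives in $a$ and $b$ are

$$
U=1+\nu-(1-\nu)d,\qquad V=1+\nu+(1-\nu)d, \tag{4}
$$

where

$$
d:=\frac{(1-\nu)(a-b)}{\sqrt{(1-\nu)^2(a-b)^2+4\omega+4\nu}}\in(-1,1).
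$$

Thus $U$ and $V$ lie between $2\min\{1,\nu\}$ and $2\max\{1,\nu\}$. The zero set of $\phi_\omega(\nu,\cdot,\cdot)$ is the curve

$$
\Gamma(\nu,\omega)=\{(a,b):\ a+\nu b>0,\ \ b+\nu a>0,\ \ (a+\nu b)(b+\nu a)=\omega+\nu\}.
$$

For every $p\in\mathbb R^2$, the point

$$
p-\frac{\phi_\omega(\nu,p)}{2(1+\nu)}\,(1,1)
$$

lies on this curve. We call it the *projection* of $p$.

**Lemma 1.** *Let $0<\nu<1$ and $\Gamma=\Gamma(\nu,\omega)$.*

*(a) The difference of two points of $\Gamma$ is regular. If $p\in\Gamma$ and $\phi_\omega(\nu,p')\ge0$, then $p-p'$ has a nonpositive component.*

*(b) For every $\ell\ge0$ there is $c\in(0,1]$, depending only on $\ell$, with the following property. Suppose $\omega\ge1$, $(a,b)\in\Gamma$ and $|a-b|\le\ell\sqrt\omega$. Then the difference $(a',b')$ between any point of $\Gamma$ and $(a,b)$ satisfies*

$$
\min\{|a'|,|b'|\}\ \ge\ c\,\min\bigl\{1,\max\{|a'|,|b'|\}\bigr\}. \tag{5}
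$$

*(c) The curve $\Gamma(\nu,0)$ is the graph of a decreasing function $b_\nu:\mathbb R\to\mathbb R$. As $\nu\to0$, we have $b_\nu(a)/\nu\to1/a-a$ uniformly on compact subsets of $(0,\infty)$.*

*Proof.* (a) The function $\phi_\omega(\nu,\cdot,\cdot)$ is strictly increasing in both variables.

(b) Parametrize $\Gamma$ by $r=a-b\in\mathbb R$. Then

$$
\frac{da}{dr}=\frac V{U+V},\qquad \frac{db}{dr}=-\frac U{U+V},\qquad U+V\le4. \tag{6}
$$

For $|r|\le(\ell+1)\sqrt\omega$, we have

$$
|d|\le d_\ell:=\frac{\ell+1}{\sqrt{(\ell+1)^2+4}}<1,
$$

so $U,V\ge1-d_\ell$. The parameters of the two points differ by $|a'|+|b'|$. Integrating (6) gives (5) with $c=(1-d_\ell)/4$.

(c) The first assertion follows from (6), since $U,V\ge2\nu$. On the curve,

$$
b=\frac{\nu}{a+\nu b}-\nu a,
$$

and $b>-\nu a$ gives $a+\nu b>(1-\nu^2)a$. Hence $b=O(\nu)$ uniformly on compact subsets of $(0,\infty)$, and the limit follows. $\square$

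For $r=(\nu,s,t)$, define

$$
G_w(r):=\begin{pmatrix}\nu\\ t-Ns-q\\ \Phi_w(r)\end{pmatrix},\qquad \Phi_w(r)_i:=\phi_{w_i}(\nu,s_i,t_i).
$$

Let $e^0$ be the first unit vector of $\mathbb R^{1+2n}$.

**Algorithm 1** (Jiang and Huang [16]).

*Step 0.* Choose $\delta,\sigma\in(0,1)$, $\bar\tau\in[0,1)$ and $\rho>1$. Choose $r^0=(\nu_0,s^0,t^0)$ with $\nu_0>0$ and $\|G_w(r^0)\|\le\rho\nu_0$. Put $C^0:=\|G_w(r^0)\|$ and $k:=0$.

*Step 1.* Solve $G_w(r^k)+G_w'(r^k)\,dr^k=\rho^{-1}C^ke^0$.

*Step 2.* Let $\gamma_k$ be the largest number in $\{1,\delta,\delta^2,\dots\}$ with

$$
\|G_w(r^k+\gamma_k\,dr^k)\|\le\left[1-\sigma(1-1/\rho)\gamma_k\right]C^k.
$$

*Step 3.* Choose $\tau_k\in[0,\bar\tau]$ and put

$$
r^{k+1}:=r^k+\gamma_k\,dr^k,\qquad C^{k+1}:=\tau_kC^k+(1-\tau_k)\|G_w(r^{k+1})\|.
$$

Increase $k$ by one and return to Step 1.

Step 3 includes the mixed rule of [16]. That rule averages $\|G_w(r^{k+1})\|$ with a bounded number of earlier values $C^j$, and uses those values only when their weighted mean is at most $C^k$. Since the $C^j$ do not increase, this mean then equals $C^k$. We omit the stopping test $G_w(r^k)=0$, which is never met because $\nu_k>0$.

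A sequence produced by Algorithm 1 is called a *run*, and we write $z^k:=(s^k,t^k)$. For $N\in P_0$, an admissible starting point exists for every $\rho>1$. Indeed, take $\nu_0=1$ and solve the linear system $t=Ns+q$, $s_i+t_i=\sqrt{w_i+1}$.

**Lemma 2.** *Let $N\in P_0$, and let $q$ and $w\ge0$ be arbitrary. Then Algorithm 1 is well defined,*

$$
0<\nu_k\le\|G_w(r^k)\|\le C^k\le\rho\nu_k, \tag{7}
$$

*and $C^k\to0$. Every accumulation point of $\{z^k\}$ solves (1).*

*Proof.* For $\nu>0$, the matrix $G_w'(r)$ is nonsingular if and only if $U+VN$ is nonsingular, where $U,V$ are the positive diagonal matrices given by (4). This holds because $N\in P_0$.

Suppose that (7) holds at step $k$. For $\gamma\in[0,1]$, the first component of $r^k+\gamma\,dr^k$ is

$$
(1-\gamma)\nu_k+\gamma C^k/\rho\in[C^k/\rho,\ \nu_k].
$$

Moreover,

$$
\|G_w(r^k+\gamma\,dr^k)\|\le\left[1-(1-1/\rho)\gamma\right]C^k+O(\gamma^2). \tag{8}
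$$

Thus the line search terminates, and

$$
\|G_w(r^{k+1})\|\le C^{k+1}\le\left[1-(1-\bar\tau)\sigma(1-1/\rho)\gamma_k\right]C^k\le\rho\nu_{k+1}. \tag{9}
$$

This proves (7) by induction.

Suppose that $C^k$ does not tend to zero. Then $\nu_k$ stays in a compact subset of $(0,\infty)$. By the mean value theorem,

$$
\Phi_w(r^k)-\Phi_w(\nu_k,0,0)=U^ks^k+V^kt^k,
$$

where $U^k,V^k$ lie in a compact set of positive diagonal matrices. Since $t^k-Ns^k$ is bounded, so is $(U^k+V^kN)s^k$. The inverses of the matrices $U^k+V^kN$ are uniformly bounded, so $r^k$ is bounded. Then $dr^k$ is bounded, the remainder in (8) is uniform in $k$, and $\gamma_k$ is bounded away from zero. Now (9) forces $C^k\to0$, a contradiction.

The last assertion follows from the continuity of $G_w$. $\square$

From now on, $k$ is large enough that $\nu_k<1$. Let $\bar z^k=(\bar s^k,\bar t^k)$ be obtained by projecting each pair $z_i^k$ onto $\Gamma(\nu_k,w_i)$. By (7),

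$$
|\bar z^k-z^k|\le\rho\nu_k,\qquad \operatorname{dist}(\bar z^k,\mathcal F)\le2\rho\nu_k. \tag{10}
$$

The vectors $\hat s^k:=\bar s^k+\nu_k\bar t^k$ and $\hat t^k:=\bar t^k+\nu_k\bar s^k$ satisfy

$$
\hat s^k>0,\qquad \hat t^k>0,\qquad \hat s_i^k\hat t_i^k=w_i+\nu_k. \tag{11}
$$

In particular,

$$
\bar s_i^k\ge-\nu_k|\bar z^k|,\qquad \bar t_i^k\ge-\nu_k|\bar z^k|. \tag{12}
$$

## 3. Global Convergence of Algorithm 1

For a ray $v$, put

$$
\mathcal I:=\operatorname{supp}v,\qquad \mathcal J:=\operatorname{supp}Nv,\qquad \mathcal K:=\{1,\dots,n\}\setminus(\mathcal I\cup\mathcal J).
$$

The *pairs* of a vector $x\in\mathbb R^n$ are the pairs $(x_i,(Nx)_i)$. We call $x$ *lifting* for $v$ if

$$
(Nx)_{\mathcal I}>0\qquad\text{and}\qquad x_{\mathcal J}>0.
$$

A lifting vector is a *witness* if each of its pairs in $\mathcal K$ has a nonpositive component.

We use the definition of $L$ in the following form [2, 17]. A $P_0$-matrix belongs to $L$ if, for every ray, there is a nonzero $u\ge0$ with

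$$
N^\top u\le0,\qquad \operatorname{supp}u\subset\mathcal I,\qquad \operatorname{supp}N^\top u\subset\mathcal J.
$$

The other requirement in Eaves's definition, semimonotonicity, holds for all $P_0$-matrices.

**Lemma 3.** *Let $N\in P_0$.*

*(a) $N\in\mathcal B$ if and only if no ray has a witness. Also, $N\in L$ if and only if no ray has a lifting vector.*

*(b) No lifting vector has regular pairs at all indices of $\mathcal K$.*

*Proof.* (a) A vector satisfying (2) is a witness. Conversely, if $x$ is a witness, then $x+\lambda v$ satisfies (2) for large $\lambda$. The second assertion is Gordan's theorem of the alternative.

(b) Suppose that $x$ is such a vector. For large $\lambda$, the pairs of $x-\lambda v$ have negative products on $\mathcal I\cup\mathcal J$, and they are unchanged on $\mathcal K$. Thus $x-\lambda v$ is nonzero and all its pairs are regular. It therefore lies in the kernel of $N+Z$ for some positive diagonal $Z$. This contradicts $N\in P_0$. $\square$

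The next lemma turns an approximate element of $\mathcal L$ into an exact one with the same significant signs.

**Lemma 4.** *For every $\kappa\ge1$ there is $\Lambda=\Lambda(N,\kappa)\ge1$ with the following property. If $\xi\in\mathbb R^{2n}$, $\varepsilon>0$ and $\operatorname{dist}(\xi,\mathcal L)\le\varepsilon$, then there is $\xi'\in\mathcal L$ such that:*

*(a) Each component of $\xi'$ is zero or has the sign of the corresponding component of $\xi$. It is zero if that component has modulus at most $\varepsilon$. It is nonzero if that component has modulus greater than $\Lambda\varepsilon$.*

*(b) If $\kappa=1/c$ and $\Lambda\varepsilon<c$, then $\xi'$ has a regular pair wherever $\xi$ has a regular pair satisfying (5).*

We call $\xi'$, or the vector $x'$ with $\xi'=(x',Nx')$, the *rounding of $\xi$ at level $\varepsilon$*.

*Proof.* For a set $T$ of components, let $\mathcal L_T:=\{\xi\in\mathcal L:\xi_T=0\}$. Two seminorms on $\mathbb R^{2n}$ with the same kernel are equivalent. Hence there is $H\ge\max\{2,\kappa\}$ such that

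$$
\operatorname{dist}(\xi,\mathcal L_T)\le H\max\{\operatorname{dist}(\xi,\mathcal L),|\xi_T|\}
$$

for all $T$ and $\xi$.

One of the $2n+1$ intervals $(H^l\varepsilon,H^{l+1}\varepsilon]$, $0\le l\le2n$, contains the modulus of no component of $\xi$. Write it as $(\theta,H\theta]$. Let $T$ consist of the components of modulus at most $\theta$, and let $\xi'$ be a nearest point of $\mathcal L_T$. Then $|\xi-\xi'|\le H\theta$, so every component outside $T$ keeps its sign. This proves (a) with $\Lambda=H^{2n}$.

For (b), suppose that the component of smaller modulus in such a pair lies in $T$. Since $\theta<c$, inequality (5) bounds the other modulus by $\theta/c\le H\theta$. Hence both components lie in $T$. Otherwise, both keep their signs. $\square$

Call (1) *$w$-feasible* if some $z^*=(s^*,t^*)\in\mathcal F$ satisfies $z^*\ge0$ and has $s_i^*t_i^*>0$ whenever $w_i>0$. Every solvable problem is $w$-feasible.

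**Lemma 5.** *Let $N\in P_0$, and suppose that some run is unbounded. If (1) is $w$-feasible, then some ray has a lifting vector. If (1) is solvable, then some ray has a witness.*

*Proof.* Pass to a subsequence on which $R_k:=|\bar z^k|\to\infty$ and $\bar z^k/R_k$ converges. By (10) and (11), the limit is $(v,Nv)$ for a ray $v$. Let $z^*$ be a $w$-feasible point, chosen to be a solution if one exists. Put $\xi^k:=z^*-\bar z^k$.

For $i\in\mathcal I$ we have $\hat s_i^k\to\infty$. Since $t_i^*>0$ whenever $w_i>0$, it follows that

$$
\hat t_i^k=\frac{w_i+\nu_k}{\hat s_i^k}\le t_i^*+\nu_k
$$

for large $k$. Hence

$$
t_i^*-\bar t_i^k=t_i^*-\hat t_i^k+\nu_k\bar s_i^k\ge\nu_k(\bar s_i^k-1).
$$

In the same way, $s_i^*-\bar s_i^k\ge\nu_k(\bar t_i^k-1)$ for $i\in\mathcal J$. All these lower bounds are at least a fixed positive multiple of $\nu_kR_k$.

If $z^*$ is a solution, then $s_i^*t_i^*<\hat s_i^k\hat t_i^k$. Thus $s_i^*\le\hat s_i^k$ or $t_i^*\le\hat t_i^k$. Consequently, one component of the pair $\xi_i^k$ is at most $\nu_k|\bar z_i^k|$.

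Now round $\xi^k$ at level

$$
\varepsilon_k:=\nu_k\Bigl(2\rho+\max_{i\in\mathcal K}|\bar z_i^k|\Bigr)=o(\nu_kR_k),
$$

where an empty maximum is zero. This is allowed by (10). For large $k$, the rounding is lifting. If $z^*$ is a solution, it is a witness. $\square$

**Theorem 1.** *Let $N\in\mathbb R^{n\times n}$.*

*(a) Suppose that $N\in\mathcal B$. For all $q$ and $w\ge0$ satisfying Assumption 1, Algorithm 1 is well defined and every run is bounded. Every accumulation point of $\{z^k\}$ solves (1).*

*(b) Suppose that $N\in P_0\setminus\mathcal B$. For every $\rho>1$, there are $q$ and $w\ge0$ satisfying Assumption 1, and a constant $c_0>0$, such that every run with this value of $\rho$ satisfies*

$$
|z^k|\ge c_0\,\nu_k^{-1/2}\qquad\text{for all large }k.
$$

*In particular, no such run has an accumulation point.*

*(c) Suppose that $N\notin P_0$. For every $q$ and $w\ge0$, there are a value of $\rho$ and an admissible starting point at which $G_w'$ is singular.*

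*Proof.* (a) Combine Lemmas 2, 3(a) and 5.

(b) Fix a ray $v$ that has a witness. For a witness $x$, write $y:=Nx$ and divide $\mathcal K$ into four sets:

- $\mathcal D$, where $x_i<0$ and $y_i<0$;
- $\mathcal A$, where exactly one of $x_i,y_i$ is zero;
- $\mathcal S$, where $x_iy_i<0$;
- $\mathcal O$, where $x_i=y_i=0$.

Choose $x$ so that $\mathcal D$ has as few elements as possible and, subject to this, $\mathcal A$ has as few elements as possible. Each case below begins by scaling $x$. After that scaling, $m>0$ denotes the smallest entry of $(y_{\mathcal I},x_{\mathcal J})$.

In each case we prescribe a point $z^*=(s^*,t^*)\ge0$ and put

$$
q:=t^*-Ns^*,\qquad w_i:=s_i^*t_i^*. \tag{13}
$$

Thus Assumption 1 holds. By (10), it suffices to bound $|\bar z^k|$ from below.

**Case 1.** Suppose that $\mathcal D\ne\emptyset$. Scale $x$ so that $\min_{i\in\mathcal D}x_iy_i=1$, and let $j\in\mathcal D$ attain the minimum. Put

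$$
z_i^*:=\begin{cases}
(0,0),& i\in\mathcal I\cup\mathcal J\cup\mathcal D,\\
(|x_i|,|y_i|),& i\in\mathcal S,\\
(1,0),& i\in\mathcal A\cup\mathcal O,\ y_i=0,\\
(0,1),& i\in\mathcal A,\ x_i=0.
\end{cases}
$$

Consider the points $p^k:=z^*-\sqrt{\nu_k}\,(x,y)\in\mathcal F$.

For $i\in\mathcal K\setminus\mathcal D$, the product of the components of $p_i^k$ is $w_i+O(\nu_k)$, and their sum tends to a positive limit. By (3), $\phi_{w_i}(\nu_k,p_i^k)=O(\nu_k)$.

For $i\in\mathcal D$, both components are positive and their product is $\nu_kx_iy_i\ge\nu_k$. Hence $\phi_0(\nu_k,p_i^k)\ge0$. For $i=j$, the numerator in (3) is $O(\nu_k^2)$ and the denominator is at least $2\sqrt{\nu_k}$. Therefore $\phi_0(\nu_k,p_j^k)=O(\nu_k^{3/2})$.

Project the pairs of $p^k$ with indices in $(\mathcal K\setminus\mathcal D)\cup\{j\}$ onto their curves $\Gamma(\nu_k,w_i)$. Subtract the resulting point from $\bar z^k$ and call the difference $\xi^k$. By (10),

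$$
\operatorname{dist}(\xi^k,\mathcal L)=O(\nu_k).
$$

By Lemma 1(a), the pairs of $\xi^k$ are regular on $(\mathcal K\setminus\mathcal D)\cup\{j\}$, and each pair in $\mathcal D$ has a nonpositive component.

Suppose that $|\bar z^k|\le m/(2\sqrt{\nu_k})$ for arbitrarily large $k$. By (12), the second components of $\xi^k$ on $\mathcal I$, and its first components on $\mathcal J$, are then at least

$$
m\sqrt{\nu_k}-\nu_k|\bar z^k|\ge\tfrac12m\sqrt{\nu_k}.
$$

For large $k$, rounding $\xi^k$ at a level $O(\nu_k)$ therefore gives a witness. Its set $\mathcal D$ is contained in $\mathcal D\setminus\{j\}$. This contradicts the choice of $x$. Hence $|\bar z^k|>m/(2\sqrt{\nu_k})$ for all large $k$.

**Case 2.** Suppose that $\mathcal D=\emptyset$. By Lemma 3(b), $\mathcal A\ne\emptyset$.

We write the argument as though $y_i=0$ for every $i\in\mathcal A$. For an index of $\mathcal A$ with $x_i=0$, interchange the two components of the $i$th pair throughout. This is harmless, because $\phi_\omega$ is symmetric in $a,b$ and the argument concerns only pairs of vectors in or near $\mathcal L$ and $\mathcal F$.

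*Part 1. Construction of the problem.* Scale $x$ so that $|x_i|\le1$ on $\mathcal A$, and put $h:=\min_{i\in\mathcal A}|x_i|$. Let $c$ be the constant of Lemma 1(b) for

$$
\ell:=\max_{i\in\mathcal S}\frac{2(|x_i|+|y_i|)}{\sqrt{|x_iy_i|}},
$$

with $\ell=0$ if $\mathcal S$ is empty. Let $\Lambda$ be the constant of Lemma 4 for $\kappa=1/c$. Fix

$$
M>\max\{2\Lambda(2\rho+1),\,1/h\},\qquad \lambda:=1+M/h.
$$

For $i\in\mathcal A$, define

$$
T_i:=\begin{cases}[1/M,\ \lambda|x_i|],&x_i<0,\\ [1/M,\ (\lambda-1/M)x_i],&x_i>0.\end{cases}
$$

Each $T_i$ contains $[1/M,M]$.

Let $R\ge\lambda$ satisfy $R^2|x_iy_i|\ge1$ on $\mathcal S$; its value is fixed below. Put

$$
z_i^*:=\begin{cases}
(0,0),& i\in\mathcal I\cup\mathcal J,\\
R\,(|x_i|,|y_i|),& i\in\mathcal S,\\
(1,1),& i\in\mathcal O,\\
(\lambda\max\{x_i,0\},\,0),& i\in\mathcal A.
\end{cases}
$$

Consider the segment

$$
p(\beta):=z^*-\beta(x,y)\in\mathcal F,\qquad 1/M\le\beta\le\lambda.
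$$

For $i\in\mathcal A$, we have $p_i(\beta)=(a_i(\beta),0)$ with $a_i(\beta)\ge0$. The range of $a_i$ contains $T_i$, and $a_i(1)$ is an interior point of $T_i$. Let $g>0$ be the least distance from $a_i(1)$ to an endpoint of $T_i$, over $i\in\mathcal A$. Fix $\varepsilon>0$ with

$$
(\Lambda+1)\varepsilon<\min\{c,\ g,\ m/(2M)\}. \tag{14}
$$

None of the constants in (14) depends on $R$.

We have $\phi_{w_i}(0,p_i(\beta))=0$ on $\mathcal A\cup\mathcal O$. On $\mathcal S$, the product of the components of $p_i(\beta)$ is $w_i-\beta^2|x_iy_i|$. Thus (3) gives

$$
\phi_{w_i}(0,p_i(\beta))=O(1/R),
$$

uniformly in $\beta$. Fix $R$ so that all these values have modulus less than $\varepsilon/2$. This completes the choice of the data (13).

*Part 2. A family of witnesses.* Project the pairs of $p(\beta)$ in $\mathcal K$ onto their curves $\Gamma(\nu_k,w_i)$. For large $k$, each pair moves by at most $\varepsilon/2$, uniformly in $\beta$. Subtract the resulting point from $\bar z^k$ and call the difference $\xi^k(\beta)$. For large $k$,

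$$
\operatorname{dist}(\xi^k(\beta),\mathcal L)\le\varepsilon.
$$

By Lemma 1, its pairs are regular on $\mathcal K$ and satisfy (5) on $\mathcal S\cup\mathcal O$.

Suppose that

$$
|\bar z^k|\le\frac{m}{2M\nu_k} \tag{15}
$$

for arbitrarily large $k$, and fix a sufficiently large such $k$. By (12) and (14), the second components of $\xi^k(\beta)$ on $\mathcal I$, and its first components on $\mathcal J$, are at least $m/(2M)>\Lambda\varepsilon$.

Let $x(\beta)$ be the rounding of $\xi^k(\beta)$ at level $\varepsilon$. By Lemma 4, it is a witness. Its pairs have nonpositive products on $\mathcal K$, and they are regular on $\mathcal S\cup\mathcal O$.

*Part 3. The iterate avoids the intervals $T_i$.* Suppose that $\bar s_j^k\in T_j$ for some $j\in\mathcal A$. Choose $\beta$ with $a_j(\beta)=\bar s_j^k$. Lemma 1(c) gives $|\bar t_j^k|\le\varepsilon/2$, since $k$ is large. Hence both components of $\xi_j^k(\beta)$ have modulus at most $\varepsilon$, and they are rounded to zero.

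The witness $x(\beta)$ then has an empty set $\mathcal D$, and its set $\mathcal A$ is contained in $\mathcal A\setminus\{j\}$. This contradicts the choice of $x$. Therefore $\bar s_i^k\notin T_i$ for every $i\in\mathcal A$.

Put $x':=x(1)$. For $i\in\mathcal A$, the first component of $\xi_i^k(1)$ has modulus at least $g-\varepsilon/2>\Lambda\varepsilon$. It is positive if $\bar s_i^k$ lies to the right of $T_i$, and negative if $\bar s_i^k$ lies to the left. Since $M>2$, Lemma 1(c) gives

$$
b_{\nu_k}(M)<-M\nu_k/2,\qquad b_{\nu_k}(1/M)>M\nu_k/2.
$$

As $b_{\nu_k}$ is decreasing, we conclude that

$$
x_i'\,\bar t_i^k<0\quad\text{and}\quad|\bar t_i^k|>M\nu_k/2\qquad(i\in\mathcal A). \tag{16}
$$

*Part 4. A second rounding.* Project the pairs of $z^*$ in $\mathcal O$ onto $\Gamma(\nu_k,1)$. Each moves by at most $\nu_k$, because $0\le\phi_1(\nu,1,1)\le2\nu$. Subtract the resulting point from $\bar z^k$. The difference is within $(2\rho+1)\nu_k$ of $\mathcal L$. Let $x''$ be its rounding at that level.

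By Lemmas 1(b) and 4(b), the pairs of $x''$ are regular on $\mathcal O$. For $i\in\mathcal A$, the second component before rounding is $\bar t_i^k$. By (16) and the choice of $M$, it keeps its sign. Hence

$$
x_i'\,(Nx'')_i<0\qquad(i\in\mathcal A). \tag{17}
$$

For small $\mu>0$, consider

$$
\tilde x:=x'+\mu x+\mu^2x''.
$$

This vector is lifting because $x'$ is lifting. We check its pairs in $\mathcal K$.

- On $\mathcal S$, the pair of $x'$ has a negative product or is zero. In the second case, the pair of $x$ gives $\tilde x$ a negative product.
- On $\mathcal O$, the pair of $x'$ again has a negative product or is zero. In the second case, the pair of $\tilde x$ is $\mu^2$ times the regular pair of $x''$.
- On $\mathcal A$, the component $\tilde x_i$ has the sign of $x_i'\ne0$. Either $(Nx')_i$ has the opposite sign, or $(Nx')_i=y_i=0$ and (17) applies.

Thus all pairs of $\tilde x$ in $\mathcal K$ are regular, contrary to Lemma 3(b). Hence (15) fails for all large $k$. This gives a lower bound of order $\nu_k^{-1}$ and completes the proof of (b).

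(c) Choose a positive diagonal $Z$ for which $N+Z$ is singular. Choose $\nu_0<1$ so small that the diagonal entries of $Z$ lie in $(\nu_0,1/\nu_0)$. By (4), the ratio $U/V$ takes every value in this interval as $a-b$ varies. We can therefore choose $(s^0,t^0)$ so that $V^{-1}U=Z$. Then $G_w'(r^0)$ is singular, and $r^0$ is admissible for large $\rho$. $\square$

We next replace solvability by $w$-feasibility, which can be tested by linear programming.

**Theorem 2.** *For $N\in P_0$, the following statements are equivalent.*

*(a) $N\in L$.*

*(b) Every run on every $w$-feasible problem (1) is bounded.*

*(c) Every $w$-feasible problem (1) is solvable.*

*(d) Problem (1) with $w=(1,\dots,1)$ is solvable whenever $\mathcal F$ contains a positive point.*

*Proof.* Lemmas 3(a) and 5 show that (a) implies (b). Lemma 2 shows that (b) implies (c). Clearly (c) implies (d).

Suppose that (a) fails. Then some ray $v$ has a lifting vector $x$. Let $p$ have the pair $(1,1)$ on $\mathcal K$ and the pair $(0,0)$ elsewhere. Choose $q$ so that $p\in\mathcal F$. For small $\mu>0$, the point

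$$
p+(v,Nv)+\mu(x,Nx)\in\mathcal F
$$

is positive.

Suppose that $z$ solves (1) with unit weights. Then $z>0$, so $z-p\in\mathcal L$ comes from a lifting vector. On $\mathcal K$, its pairs are differences of positive points on the hyperbola $ab=1$, and hence they are regular. This contradicts Lemma 3(b). Thus (d) fails. $\square$

By scaling $q$, statement (d) says that the whole central path exists for every strictly feasible $q$. Theorem 2 therefore identifies the $P_0$-matrices with that property.

The next result identifies the largest subclass of $\mathcal B$ that is invariant under sign changes of the variables. The inclusion of the sufficient matrices in $L$ is due to Adler, Cottle and Verma [21], who studied row sufficiency further in [22]. We prove the first implication below for completeness and do not claim it as new.

**Corollary 1.** *The following statements are equivalent, where $\Sigma$ ranges over all diagonal matrices with diagonal entries $\pm1$.*

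*(a) $N$ is row sufficient.*

*(b) $\Sigma N\Sigma\in P_0\cap L$ for every $\Sigma$.*

*(c) $\Sigma N\Sigma\in\mathcal B$ for every $\Sigma$.*

*Proof.* Assume (a). Row sufficiency is invariant under these sign changes, so it is enough to show that $N\in L$. Fix a ray. By Lemma 3(b), no lifting vector satisfies $(x+Nx)_{\mathcal K}=0$.

Motzkin's theorem gives vectors $a\ge0$, $b\ge0$ and $c$, supported in $\mathcal I$, $\mathcal J$ and $\mathcal K$ respectively, such that

$$
(a,b)\ne0,\qquad N^\top(a+c)+b+c=0.
$$

For $u:=a+c$, we have $u_i(N^\top u)_i=-c_i^2$ for every $i$. Row sufficiency gives $c=0$. Hence $a^\top Nx+b^\top x=0$ for all $x$, which excludes a lifting vector. This proves (b).

Lemma 3(a) shows that (b) implies (c).

Assume (c), and suppose that (a) fails. After a sign change, there are $u\ge0$ and $b:=-N^\top u\ge0$ with $u_jb_j>0$ for some $j$. Take $q=w=0$. By Theorem 1(a), every run is bounded. Since $u^\top t+b^\top s=0$ on $\mathcal F$, estimate (10) gives

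$$
u^\top\hat t^k+b^\top\hat s^k=O(\nu_k).
$$

By (11), the left side is at least $2\sqrt{u_jb_j\nu_k}$. This is a contradiction. $\square$

## 4. Examples

Consider the $P_0$-matrices

$$
N_1=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad
N_2=\begin{pmatrix}1&1&1\\1&1&0\\0&0&1\end{pmatrix},\qquad
N_3=\begin{pmatrix}0&1\\0&1\end{pmatrix},
$$

$$
N_4=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\qquad
N_5=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
$$

**Example 1 (the inclusions are strict).** Table 1 classifies these matrices.

*Table 1: Membership in the four classes.*

| Matrix | Sufficient | Row sufficient | $P_0\cap L$ | $\mathcal B$ |
|---|---|---|---|---|
| $N_1$ | no | yes | yes | yes |
| $N_2$ | no | no | yes | yes |
| $N_3$ | no | no | no | yes |
| $N_4$, $N_5$ | no | no | no | no |

The products $u_i(N_1^\top u)_i$ are $u_1u_2$ and $u_2^2$, so $N_1$ is row sufficient. Its transpose is not, as the vector $(2,-1)$ shows.

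The matrix $N_2$ has no ray. The vector $u=(2,-2,-1)$ shows that it is not row sufficient.

The rays of $N_3$ are the positive multiples of $v=(1,0)$. For this matrix, $1\in\operatorname{Pos}(x)$ implies $2\in\operatorname{Pos}(x)$, while $\operatorname{Pos}((1,1))=\{1,2\}$. Thus $N_3\in\mathcal B\setminus L$.

Finally, (2) holds with $v=(1,0)$ for $N_4$ with $x=(1,-1)$, and for $N_5$ with $x=(1,1)$.

The class $\mathcal B$ is not determined by whether feasibility implies solvability when $w=0$. For $N_3$, the problem with $q=(-1,0)$ is feasible but unsolvable. For $N_4$, every feasible problem is solved by $s=(0,\max\{0,-q_2\})$.

**Example 2 (the exponent $1/2$ is sharp).** Let $N=N_4$, and let (1) have a solution $z^*$. We omit the index $k$. By (10), $\bar t_2-\bar s_2=q_2+O(\nu)$. The equation of the second curve then gives

$$
\bar s_2+\bar t_2=\sqrt{q_2^2+4w_2}+O(\sqrt\nu).
$$

Hence $\bar z_2=z_2^*+O(\sqrt\nu)$ and $\bar t_1=t_1^*+O(\sqrt\nu)$. If $\bar s_1\ge1$, then (11) yields

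$$
\nu\bar s_1=\hat t_1-\bar t_1\le\frac{2(w_1+\nu)}{\bar s_1}+O(\sqrt\nu).
$$

Also $\bar s_1>-\nu\bar t_1$. Thus every run on every solvable problem with this matrix satisfies $|z^k|=O(\nu_k^{-1/2})$. The exponent in Theorem 1(b) cannot be increased.

For $q=w=0$, the same equations give $\bar t_1\sim-\sqrt\nu$ and $s_1^k\sim\nu_k^{-1/2}$. In this example, smoothing moves a degenerate pair by $\sqrt\nu$, while a bounded iterate can absorb only a displacement of order $\nu$. This is the mechanism of Case 1.

**Example 3 (failure at rate $1/\nu$).** Let $N=N_5$, $w=0$ and $q=(-\lambda,0)$, where $\lambda>1+4\rho$. The vector $s=(0,\lambda)$ solves the problem.

By (10), $|\bar t_2|\le2\rho\nu$. On $\Gamma(\nu,0)$, this implies $\bar s_2^{\,2}\le1+4\rho|\bar s_2|$, and hence $\bar s_2\le1+4\rho$. Therefore

$$
\bar t_1\le1+4\rho-\lambda+O(\nu).
$$

Now (11) shows that $s_1^k$ grows at least as fast as a multiple of $1/\nu_k$. Here the perturbation confines $s_2$ to a range that contains no solution. This is the mechanism of Case 2.

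## 5. Conclusions

For affine weighted problems, the conclusion of Jiang and Huang's convergence theorem holds for all solvable data and all admissible starting points exactly when $N\in\mathcal B$. Among $P_0$-matrices, the corresponding class under $w$-feasibility is $P_0\cap L$. Both classes are determined by sign patterns in the graph of $N$. Membership in either is coNP-hard to decide, because this holds for every class between the $P$-matrices and the $P_0$-matrices [9, Theorem 1.3].

The results give boundedness and identify accumulation points; they do not assert convergence of the whole sequence. Our divergent instances generally use nonzero weights, and we do not know whether a larger class works when only $w=0$ is considered. A corresponding characterization for nonlinear $P_0$ mappings also remains open.
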